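# A Short Proof of the Convergence of B-Spline Discretizations of Inverse Problems With Generalized TV Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider one-dimensional linear inverse problems with generalized total-variation (gTV) regularization, for an ordinary differential operator L with constant coefficients and finitely many weak\*-continuous measurements. Debarre, Fageot, Gupta, and Unser showed that the optimal cost over B-spline expansions on a uniform grid tends to the continuous-domain optimal cost as the step size $h$ vanishes. Their proof combines a representer theorem, a right inverse of L, and a change of basis from Green's functions to B-splines. We give a self-contained proof that uses none of the three. We take local averages of an arbitrary signal as B-spline coefficients. Since averaging commutes with finite differences, this multiplies the gTV by at most $1+O(h)$, and the theorem follows after a correction in the null space of L. The argument requires neither a well-posedness assumption nor the existence of a minimizer.**

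***Index Terms*—Inverse problems, total variation, exponential B-splines, quasi-interpolation, discretization.**

## I. Introduction

An inverse problem asks for a signal $f$ given finitely many noisy linear measurements $\mathbf y\approx\boldsymbol\nu(f)$. When $f$ depends on a continuous variable, infinitely many candidates fit the data, and a penalty is added to choose among them. The resulting optimization problem must then be discretized, which raises the question of whether anything is lost in the limit of fine grids.

### A. Continuous-Domain Framework

With gTV regularization [2], the cost to be minimized is

$$
\mathcal J(f)=\|\boldsymbol\nu(f)-\mathbf y\|_2^2+\lambda\|\mathrm Lf\|_{\mathcal M},\tag{1}
$$

where $\|\cdot\|_{\mathcal M}$ is the total-variation norm of a measure. For an ordinary differential operator L with constant coefficients, Debarre *et al.* [1] restrict (1) to expansions in the B-splines of L on the grid $h\mathbb Z$. The result that justifies their multiresolution algorithm is [1, Th. 3]: if $\boldsymbol\nu$ is weak\*-continuous and the problem is well posed, then the restricted optimal cost $\mathcal J_h^0$ converges to the unrestricted one $\mathcal J^0$ as $h\to0$.

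### B. Green's Function Argument

The proof in [1] has three steps.

1. The representer theorem of [2], which goes back to [3], supplies a minimizer $s$ for which $\mathrm Ls$ is a finite sum of Dirac impulses.
2. The impulses are moved to the grid, and a signal is rebuilt from them with a right inverse of L [1, Lemma 2].
3. This signal is converted to the B-spline basis [1, Prop. 1]. The conversion inverts a finite-difference filter and relies on the formulas of [4] that reproduce the Green's function and the null space.

### C. Our Approach: Averaging the Signal

The last two steps are needed because the object being discretized is $\mathrm Lf$. We discretize $f$ itself. Let $\mathrm P_h$ gather the mass of a signal onto nearby grid points, and let $b_h$ be the B-spline divided by $h$. Then $b_h*\mathrm P_hf$ is a B-spline expansion by construction, and

$$
\mathrm L(b_h*\mathrm P_hf)=\mathrm P_h(b_h*\mathrm Lf).\tag{2}
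$$

The right-hand side is obtained from $\mathrm Lf$ by displacing its mass over a distance $O(h)$ and reweighting it by $1+O(h)$. This controls both terms of (1), up to a null-space component that is fixed by linear algebra.

### D. Related Works

Discretizing measures on a grid is a standard technique. It is used by Flinth and Weiss [5], whose Lemma 8 is cited in [1] as a similar result, and by Duval and Peyré [6]. The shortest proof that we know along these lines moves the mass of $\mathrm Lf$ in each cell to a grid point. This removes Step 1, but Steps 2 and 3 are still needed to turn the resulting measure into B-spline coefficients. Our $\mathrm P_h$ is the same device, applied to $f$. Convergence of the minimizers themselves, which we do not address, is studied in [7] and [8].

Our tools are classical. The map $f\mapsto b_h*\mathrm P_hf$ is a Schoenberg-type quasi-interpolant with local averages in place of samples, and (2) combines the differentiation formula for B-splines with the integral representation of finite differences [9], [4]. Variation estimates for such operators appear in [10], and a TV-diminishing operator is used to discretize first-order TV problems in [11]. Correcting a commuting operator by inverting it on a finite-dimensional space is familiar from finite elements [12]. What we contribute is the observation that these ideas replace all three steps above.

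### E. Outline and Contributions

Sections II and III fix the setting. The remainder is organized as follows.

- In Section IV, we define the approximation operator and prove (2).
- In Section V, we deduce the convergence theorem. Its complete proof consists of Lemma 1, Lemma 2 (proved in Appendix A), and the short argument given there.
- In Section VI, we add two complements that the convergence proof does not use: the existence of minimizers, and a brief proof of the discrete representer theorem [1, Th. 2].

## II. Continuous-Domain Inverse Problem

### A. Definitions

Let

$$
\mathrm L=(\mathrm D-\alpha_1\mathrm I)\cdots(\mathrm D-\alpha_{N_0}\mathrm I),\qquad N_0\ge1,\tag{3}
$$

have real coefficients. The roots $\alpha_n$ may be complex or repeated, while signals are real-valued. We write $C_0(\mathbb R)$ for the continuous functions that vanish at infinity, $\mathcal M(\mathbb R)$ for the finite signed Radon measures, and $\delta_x$ for the Dirac impulse at $x$. The native space and the null space of L are

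$$
\mathcal M_{\mathrm L}=\{f\in\mathcal X:\mathrm Lf\in\mathcal M(\mathbb R)\},\qquad \mathcal N_{\mathrm L}=\{p\in\mathcal X:\mathrm Lp=0\}.
$$

Here, $\mathcal X$ is either the space $\mathcal S'(\mathbb R)$ of tempered distributions or the space $\mathcal D'(\mathbb R)$ of all distributions. We treat both because [1] defines the native space within $\mathcal S'(\mathbb R)$, but also admits exponentially growing null-space elements [1, eq. (13)]. In either case, $\mathcal N_{\mathrm L}$ consists of smooth functions and has dimension $r\le N_0$.

### B. Measurements and Optimal Cost

Fix boundary functionals, that is, a linear map $\boldsymbol\phi:\mathcal M_{\mathrm L}\to\mathbb R^r$ whose restriction to $\mathcal N_{\mathrm L}$ is bijective. The *weak\* topology* of $\mathcal M_{\mathrm L}$ is the coarsest topology for which the maps

$$
f\mapsto\boldsymbol\phi(f)\qquad\text{and}\qquad f\mapsto\langle\mathrm Lf,g\rangle,\quad g\in C_0(\mathbb R),\tag{4}
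$$

are continuous. This is the topology induced by the predual $\mathrm L^*C_0(\mathbb R)\oplus\operatorname{span}\{\phi_n\}$ used in [1, App. F]. We allow any choice of $\boldsymbol\phi$.

Throughout, $\boldsymbol\nu:\mathcal M_{\mathrm L}\to\mathbb R^M$ is linear and weak\*-continuous, $\mathbf y\in\mathbb R^M$, and $\lambda>0$. We set

$$
\mathcal J^0=\inf_{f\in\mathcal M_{\mathrm L}}\mathcal J(f).
$$

## III. Exponential Splines

### A. Exponential B-Splines

For $h>0$, let

$$
e_{n,h}(x)=h^{-1}\mathrm e^{\alpha_nx}\mathbb 1_{[0,h]}(x),\qquad b_h=e_{1,h}*\cdots*e_{N_0,h}.
$$

The exponential B-spline of [1, eq. (17)] is $\beta_h=hb_h$. The function $b_h$ is bounded and supported in $[0,N_0h]$. It is real, since conjugation permutes its factors. Each factor has $L_1$ norm at most $\mathrm e^{|\alpha_n|h}$ and an integral that tends to 1. With $\kappa=\sum_n|\alpha_n|$, we therefore have

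$$
\|b_h\|_{L_1}\le\mathrm e^{\kappa h},\qquad\lim_{h\to0}\int_{\mathbb R}b_h=1.\tag{5}
$$

Since $(\mathrm D-\alpha_n\mathrm I)e_{n,h}=h^{-1}(\delta_0-\mathrm e^{h\alpha_n}\delta_h)$, the distribution $\mathrm Lb_h$ is a finite difference on the grid:

$$
\mathrm Lb_h=h^{-N_0}\sum_{k=0}^{N_0}d_h[k]\,\delta_{kh},\qquad \sum_kd_h[k]z^{-k}=\prod_{n=1}^{N_0}\big(1-\mathrm e^{h\alpha_n}z^{-1}\big).\tag{6}
$$

### B. Discrete Problem Formulation

A real sequence $c$ defines the locally finite sum $s_c=\sum_{k\in\mathbb Z}c[k]\beta_h(\cdot-kh)$. The search space $V_h$ consists of the splines $s_c$ that belong to $\mathcal M_{\mathrm L}$, and

$$
\mathcal J_h^0=\inf_{s\in V_h}\mathcal J(s).
$$

By (6), $\mathrm Ls_c=h^{1-N_0}\sum_k(d_h*c)[k]\delta_{kh}$. Hence $s_c\in V_h$ exactly when $d_h*c\in\ell_1(\mathbb Z)$ and $s_c\in\mathcal X$, in which case

$$
\mathcal J(s_c)=\|\boldsymbol\nu(s_c)-\mathbf y\|_2^2+\frac{\lambda}{h^{N_0-1}}\|d_h*c\|_1.\tag{7}
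$$

This is the discrete cost of [1, eq. (25)], where $\boldsymbol\nu(s_c)$ is written as $\sum_kc[k]\boldsymbol\nu(\beta_h(\cdot-kh))$. The condition $s_c\in\mathcal X$ is automatic for $\mathcal X=\mathcal D'(\mathbb R)$. For $\mathcal X=\mathcal S'(\mathbb R)$, it is implicit in [1], since $\boldsymbol\nu$ is only defined on $\mathcal M_{\mathrm L}$.

## IV. Specification of the Approximation Operator

Fix a smooth function $\theta\ge0$, supported in $[-1,1]$, such that $\sum_k\theta(\cdot-k)=1$. For instance, convolve $\mathbb 1_{[0,1]}$ with a smooth probability density supported in $[-1,0]$. With $\theta_{h,k}(x)=\theta(x/h-k)$, we define, for any distribution $f$,

$$
\mathrm P_hf=\sum_{k\in\mathbb Z}\langle f,\theta_{h,k}\rangle\,\delta_{kh},\qquad\mathrm Q_hf=b_h*\mathrm P_hf.\tag{8}
$$

Thus $\mathrm Q_hf$ is the spline $s_c$ whose coefficients are the local averages $c[k]=h^{-1}\langle f,\theta_{h,k}\rangle$. If $f$ is tempered, these grow at most polynomially in $k$, because the Schwartz seminorms of $\theta_{h,k}$ do. Consequently, $\mathrm Q_h$ maps $\mathcal X$ into itself.

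**Lemma 1** (Commutation)**.** *For every $f\in\mathcal M_{\mathrm L}$ and $h>0$, we have $\mathrm Q_hf\in V_h$ and*

$$
\mathrm L\mathrm Q_hf=\mathrm P_h(b_h*\mathrm Lf),\qquad\|\mathrm L\mathrm Q_hf\|_{\mathcal M}\le\mathrm e^{\kappa h}\|\mathrm Lf\|_{\mathcal M}.\tag{9}
$$

*Proof.* The operator $\mathrm P_h$ commutes with the shift by $h$. By (6), it therefore commutes with convolution by $\mathrm Lb_h$. Since $b_h$ has compact support, L may be applied to either factor of a convolution with $b_h$, so that

$$
\mathrm L\mathrm Q_hf=(\mathrm Lb_h)*\mathrm P_hf=\mathrm P_h\big((\mathrm Lb_h)*f\big)=\mathrm P_h(b_h*\mathrm Lf).
$$

For $w\in\mathcal M(\mathbb R)$, we have $\|\mathrm P_hw\|_{\mathcal M}\le\sum_k\int\theta_{h,k}\,\mathrm d|w|=\|w\|_{\mathcal M}$, while (5) gives $\|b_h*w\|_{\mathcal M}\le\mathrm e^{\kappa h}\|w\|_{\mathcal M}$. This proves the bound, and hence that $\mathrm Q_hf\in V_h$. ∎

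Lemma 1 controls the regularization term. The next lemma takes care of the two types of functionals in (4).

**Lemma 2** (Approximation)**.**

1. *For all $f\in\mathcal M_{\mathrm L}$ and $g\in C_0(\mathbb R)$, we have $\langle\mathrm L\mathrm Q_hf,g\rangle\to\langle\mathrm Lf,g\rangle$ as $h\to0$.*
2. *For all sufficiently small $h$, the operator $\mathrm Q_h$ maps $\mathcal N_{\mathrm L}$ bijectively onto itself.*

The proof, given in Appendix A, rests on the uniform continuity of $g$ and the finite dimension of $\mathcal N_{\mathrm L}$.

## V. Refining the Grid

### A. Convergence of the Cost Function

**Theorem 1** ([1, Th. 3])**.** *Let $\mathrm L$ be as in (3), let $\boldsymbol\nu:\mathcal M_{\mathrm L}\to\mathbb R^M$ be linear and weak\*-continuous, and let $\mathbf y\in\mathbb R^M$ and $\lambda>0$. Then*

$$
\lim_{h\to0}\mathcal J_h^0=\mathcal J^0.
$$

*Proof.* Since $V_h\subset\mathcal M_{\mathrm L}$, we have $\mathcal J_h^0\ge\mathcal J^0$.

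Conversely, fix $f\in\mathcal M_{\mathrm L}$. For small $h$, the second item of Lemma 2 shows that $\boldsymbol\phi\circ\mathrm Q_h$ maps $\mathcal N_{\mathrm L}$ onto $\mathbb R^r$. We can thus choose $p_h\in\mathcal N_{\mathrm L}$ such that

$$
s_h=\mathrm Q_h(f+p_h)\in V_h\qquad\text{satisfies}\qquad\boldsymbol\phi(s_h)=\boldsymbol\phi(f).
$$

As $\mathrm Ls_h=\mathrm L\mathrm Q_hf$, the first item of Lemma 2 and (4) show that $s_h\to f$ in the weak\* topology. Hence $\boldsymbol\nu(s_h)\to\boldsymbol\nu(f)$. By (9),

$$
\mathcal J_h^0\le\mathcal J(s_h)\le\|\boldsymbol\nu(s_h)-\mathbf y\|_2^2+\lambda\mathrm e^{\kappa h}\|\mathrm Lf\|_{\mathcal M}\xrightarrow[h\to0]{}\mathcal J(f).
$$

Taking the infimum over $f$ gives $\limsup_{h\to0}\mathcal J_h^0\le\mathcal J^0$. ∎

### B. Role of the Assumptions

The hypotheses $M\ge N_0$ and $\ker\boldsymbol\nu\cap\mathcal N_{\mathrm L}=\{0\}$ of [1] were not used. Neither was convexity: the same proof applies when the data term is any nonnegative continuous function of $\boldsymbol\nu(f)$.

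The restriction to small $h$ in Lemma 2 cannot be dropped. For $\mathrm L=\mathrm D^2+\pi^2\mathrm I$ and $h=1$, the B-spline is continuous and vanishes at every integer, so the null-space element $\cos(\pi x)$ is not in $V_1$. Such step sizes must also be excluded from [1, Prop. 1], which has no effect on the limit.

## VI. Existence and Sparsity of Solutions

In [1], the two optimal costs are written as minima. Theorem 1 implies that version directly, and the following statement confirms that the two formulations agree.

**Proposition 1.** *Under the assumptions of Theorem 1, the infimum $\mathcal J^0$ is attained, and so is $\mathcal J_h^0$ for all sufficiently small $h$.*

The proof is the usual compactness argument and is given in Appendix B.

The other theorem proved in [1] concerns the finite problem that is solved on a fixed grid. We write $\|\cdot\|_0$ for the number of nonzero entries of a vector.

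**Theorem 2** ([1, Th. 2])**.** *Let $0\le N_0\le M<N$, $\mathbf y\in\mathbb R^M$, and $\lambda>0$. Let $\mathbf H\in\mathbb R^{M\times N}$ and $\mathbf L\in\mathbb R^{(N-N_0)\times N}$ satisfy $\ker\mathbf H\cap\ker\mathbf L=\{\mathbf 0\}$. Then the minimizers of*

$$
J(\mathbf c)=\|\mathbf{Hc}-\mathbf y\|_2^2+\lambda\|\mathbf{Lc}\|_1
$$

*form a nonempty compact convex set, whose extreme points satisfy $\|\mathbf{Lc}\|_0\le M-N_0$.*

Appendix C proves this by counting equations once, without the full-rank assumption on $\mathbf L$ made in [1]. We claim no new idea here. The argument is the standard one for basic solutions of linear programs, and the same perturbation underlies [1, App. C]. A general geometric form is given in [13].

## VII. Conclusion

For constant-coefficient differential operators and weak\*-continuous measurements, the convergence of the discretized gTV cost follows from the fact that local averaging commutes with finite differences. The local averages of any signal in the native space, after a null-space correction, are B-spline coefficients whose cost is asymptotically no larger than that of the signal. No information on the structure of the minimizers is needed.

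## Appendix

### A. Proof of Lemma 2

The transposes of $\mathrm P_h$ and of convolution by $b_h$ act on $g\in C_0(\mathbb R)$ by

$$
\mathrm T_hg=\sum_kg(kh)\,\theta_{h,k},\qquad\mathrm A_hg=\int_{\mathbb R}b_h(t)\,g(\cdot+t)\,\mathrm dt.
$$

They map $C_0(\mathbb R)$ into itself with norms at most $1$ and $\mathrm e^{\kappa h}$, respectively. If $\omega$ denotes the modulus of continuity of $g$, then

$$
\|\mathrm T_hg-g\|_\infty\le\omega(h),\qquad\|\mathrm A_hg-g\|_\infty\le\mathrm e^{\kappa h}\omega(N_0h)+\Big|\int b_h-1\Big|\,\|g\|_\infty.
$$

Both bounds tend to zero, by (5) and the uniform continuity of $g$. Since the operator norms stay bounded, $\mathrm A_h\mathrm T_hg$ and $\mathrm T_h\mathrm A_hg$ also converge uniformly to $g$.

*First item.* By (9) and Fubini's theorem,

$$
\langle\mathrm L\mathrm Q_hf,g\rangle=\langle\mathrm Lf,\mathrm A_h\mathrm T_hg\rangle\to\langle\mathrm Lf,g\rangle.
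$$

*Second item.* By (9), $\mathrm Q_h$ maps $\mathcal N_{\mathrm L}$ into itself. Let $q_1,\dots,q_r$ be a basis of $\mathcal N_{\mathrm L}$. By linear independence, there are compactly supported continuous functions $\psi_1,\dots,\psi_r$ such that $(\langle q_i,\psi_j\rangle)_{i,j}$ is the identity matrix. In this basis, the matrix of $\mathrm Q_h$ has the entries

$$
\langle\mathrm Q_hq_i,\psi_j\rangle=\langle q_i,\mathrm T_h\mathrm A_h\psi_j\rangle.
$$

The functions $\mathrm T_h\mathrm A_h\psi_j$ converge uniformly to $\psi_j$ and, for $h\le1$, are supported in a fixed compact set. The matrix thus tends to the identity and is invertible for small $h$. ∎

### B. Proof of Proposition 1

Let $V$ be either $\mathcal M_{\mathrm L}$, or $V_h$ with $h$ small enough for Lemma 2 to apply. In both cases, $\mathcal N_{\mathrm L}\subset V$. Let $W$ be $\mathcal M(\mathbb R)$ in the first case and the subspace of measures supported in $h\mathbb Z$ in the second. Both are weak\*-closed.

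We first check that $\mathrm L(V)=W$, treating one factor at a time. If $v$ is a finite measure or a polynomially bounded function, then $(\mathrm D-\alpha\mathrm I)u=v$ has the polynomially bounded solution

$$
u(x)=\int_{x_0}^x\mathrm e^{\alpha(x-t)}\,v(\mathrm dt),
$$

where $x_0=-\infty$, $0$, or $+\infty$ according to whether $\operatorname{Re}\alpha$ is negative, zero, or positive. Likewise, if $a$ is a polynomially bounded sequence and $z\ne0$, then $c[k]-zc[k-1]=a[k]$ has a polynomially bounded solution:

- for $|z|<1$, take $c[k]=\sum_{i\le k}z^{k-i}a[i]$;
- for $|z|>1$, take $c[k]=-\sum_{i>k}z^{k-i}a[i]$;
- for $|z|=1$, run the recursion in both directions from $c[0]=0$.

Iterating over the $N_0$ factors in (3) or (6) and taking real parts gives $\mathrm L(V)=W$.

Next, a linear functional that is continuous for the topology generated by a separating space of linear functionals belongs to that space [14, Th. 3.10]. By (4), we can thus write $\boldsymbol\nu(f)=\langle\mathrm Lf,\mathbf g\rangle+\mathbf B\boldsymbol\phi(f)$ with $\mathbf g\in C_0(\mathbb R)^M$ and $\mathbf B\in\mathbb R^{M\times r}$. As $f$ ranges over the elements of $V$ with $\mathrm Lf=w$, the vector $\boldsymbol\phi(f)$ ranges over all of $\mathbb R^r$. The minimum of $\mathcal J$ over these elements is therefore attained and equals

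$$
F(w)=\operatorname{dist}\big(\mathbf y-\langle w,\mathbf g\rangle,\operatorname{ran}\mathbf B\big)^2+\lambda\|w\|_{\mathcal M}.
$$

The function $F$ is weak\*-lower semicontinuous and has bounded sublevel sets. Closed balls of $\mathcal M(\mathbb R)$ are weak\*-compact by the Banach–Alaoglu theorem, so $F$ attains its minimum on $W$. ∎

### C. Proof of Theorem 2

Since $\mathbf c\mapsto\|\mathbf{Hc}\|_2+\|\mathbf{Lc}\|_1$ is a norm, the continuous convex function $J$ is coercive. Its minimizers thus form a nonempty compact convex set.

Let $\mathbf c$ be a minimizer with $K=\|\mathbf{Lc}\|_0>M-N_0$. The conditions

$$
\mathbf{Hv}=\mathbf 0,\qquad(\mathbf{Lv})_i=0\ \text{ whenever }(\mathbf{Lc})_i=0
$$

amount to $M+(N-N_0-K)<N$ homogeneous equations, so they have a solution $\mathbf v\ne\mathbf 0$. For small $|t|$, the vector $\mathbf L(\mathbf c+t\mathbf v)$ has the same sign pattern as $\mathbf{Lc}$. Hence $t\mapsto J(\mathbf c+t\mathbf v)$ is affine near $0$. Being minimal at $0$, it is constant near $0$. Thus $\mathbf c$ is the midpoint of two distinct minimizers and is not extreme. ∎
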